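\documentclass[english]{article}

\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{A short proof of polynomial tails for meeting times\\
in unbiased Markov chain Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The burn-in bias of a Markov chain Monte Carlo algorithm can be removed when
two copies of the chain can be made to meet exactly. The cost and the variance
of the resulting estimators then depend on the tail of the meeting time. For
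kernels that satisfy a polynomial drift condition with exponent $\alpha$, as
many pseudo-marginal kernels do, Middleton, Deligiannidis, Doucet and Jacob
showed that this tail is $O(n^{-1/(1-\alpha)})$. Their argument passes through
a sequence of time-dependent drift functions. We give a self-contained proof,
about a page long, built from a telescoping sum, the Markov property and
Jensen's inequality. Its main step bounds the relevant moment of the meeting
time in terms of its own $\alpha$-th power, and yields an explicit constant. An
example shows that the exponent is optimal, and that an integrability condition
used tacitly in the original proof cannot be omitted.
\end{abstract}

\section{Introduction\label{sec:intro}}

\subsection{Context\label{subsec:context}}

When a likelihood function can be estimated without bias but not evaluated,
posterior expectations can still be approximated by Markov chain Monte Carlo
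(MCMC), through the pseudo-marginal method \citep{andrieu2009}. Noise in the
likelihood estimates slows the chain down. If that noise is unbounded,
geometric ergodicity typically fails, although a polynomial drift condition may
remain available \citep{andrieuvihola2015}.

The rate of convergence matters for the unbiased estimators of
\citet{glynn2014} and \citet{jacob2020}, which are computed by running two
coupled chains until they meet. \citet{jacob2020} obtained geometric tails for
the meeting time from a geometric drift condition. The main result of
\citet{middleton2020}, their Theorem~2, is the polynomial counterpart: a drift
condition with exponent $\alpha$, together with a chance of meeting from a
suitable set, gives tails of order $n^{-1/(1-\alpha)}$. Their proof draws on
the theory of subgeometric chains developed by \citet{douc2004} and
\citet{andrieufortvihola2015}. Polynomial moments of the meeting time have
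since become a standing assumption in the analysis of unbiased MCMC
\citep{douc2022}, and the survey of \citet{atchade2024} points to
\citet{middleton2020} for their verification under polynomial drift.

Here we prove that theorem without the subgeometric theory. Summing the drift
inequality bounds the expected sum, up to the meeting time, of the $\alpha$-th
power of the drift function. That step is standard. Our observation is that
this bound already contains the sharp moment of the meeting time, which one
application of Jensen's inequality extracts.

The rest of this section states the results, with assumptions and theorems
numbered as in \citet{middleton2020}. Section~\ref{sec:method} describes the
argument and compares it with earlier ones, and Section~\ref{sec:example}
examines sharpness. The whole proof of the main theorem is in
Appendix~\ref{app:tails}.

\subsection{Coupled chains and unbiased estimators\label{subsec:setting}}

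Consider a Markov kernel $P$ with invariant distribution $\pi$ on a measurable
space $\mathcal{Z}$ whose diagonal $\mathcal{D}:=\{(z,z):z\in\mathcal{Z}\}$ is
measurable. Let $\bar{P}$ be a Markov kernel on $\mathcal{Z}\times\mathcal{Z}$
such that $\bar{P}((z,\tilde{z}),\cdot)$ has marginals $P(z,\cdot)$ and
$P(\tilde{z},\cdot)$. Take independent $Z_{0},\tilde{Z}_{0}$ with law $\pi_{0}$,
draw $Z_{1}\sim P(Z_{0},\cdot)$, and let the pair
\[
\Xi_{n}:=(Z_{n+1},\tilde{Z}_{n}),\qquad n\geq0,
\]
evolve as a Markov chain with kernel $\bar{P}$. Thus $Z_{n}$ and
$\tilde{Z}_{n}$ both have law $\pi_{0}P^{n}$. The meeting time is
\[
\tau:=\inf\{n\geq1:Z_{n}=\tilde{Z}_{n-1}\}=1+\sigma,
\qquad\text{where}\quad
\sigma:=\inf\{n\geq0:\Xi_{n}\in\mathcal{D}\}.
\]
We write $\Prob$ and $\E$ for this initialization, and $\Prob_{x}$ and $\E_{x}$
when $\Xi_{0}=x$.

For a test function $h$ and integers $0\leq k\leq m$, the estimator of $\pi(h)$
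proposed by \citet{jacob2020} is
\[
H_{k:m}:=\frac{1}{m-k+1}\sum_{l=k}^{m}H_{l},
\qquad
H_{l}:=h(Z_{l})+\sum_{n=l+1}^{\tau-1}\{h(Z_{n})-h(\tilde{Z}_{n-1})\}.
\]
Its computation takes $\max(m,\tau)$ transitions, each from $P$ or $\bar{P}$.

\subsection{Validity of the estimators\label{subsec:validity}}

To see which tail bounds are useful, we recall the conditions under which
\citet{middleton2020} validate $H_{k:m}$.

\begin{assumption}\label{ass:moments}
We have $\E[h(Z_{n})]\to\pi(h)$, and
$D:=\sup_{n}\E[|h(Z_{n})|^{2+\eta}]<\infty$ for some $\eta>0$.
\end{assumption}

\begin{assumption}\label{ass:tail}
For some $K<\infty$ and $\kappa>2+4/\eta$, the bound
$\Prob(\tau>n)\leq Kn^{-\kappa}$ holds for every $n\geq1$.
\end{assumption}

\begin{assumption}\label{ass:faithful}
Almost surely, $Z_{n}=\tilde{Z}_{n-1}$ whenever $n\geq\tau$.
\end{assumption}

The next statement is their Theorem~1. For completeness,
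Appendix~\ref{app:validity} gives a condensed form of their argument.

\begin{thm}\label{thm:validity}
If Assumptions~\ref{ass:moments}--\ref{ass:faithful} hold and $0\leq k\leq m$,
then $\E[H_{k:m}]=\pi(h)$, and both the variance and the expected cost of
$H_{k:m}$ are finite.
\end{thm}

\subsection{Polynomial tails from a drift condition\label{subsec:tails}}

The substantial task is to verify Assumption~\ref{ass:tail}. Two conditions are
used, both involving one measurable set $C\subset\mathcal{Z}$. The first gives
the chains a chance to meet whenever both are in $C$.

\begin{assumption}\label{ass:meet}
For some $\epsilon\in(0,1)$ and some integer $n_{0}\geq0$,
\begin{equation}
\bar{P}^{n_{0}}(x,\mathcal{D})\geq\epsilon
\qquad\text{for all }x\in C\times C.\label{eq:meet}
\end{equation}
\end{assumption}

The second pulls each chain towards $C$. It also asks that the pull on a chain
outside $C$ outweigh the possible outward motion of a chain inside $C$.

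\begin{assumption}\label{ass:drift}
For some measurable $V:\mathcal{Z}\to[1,\infty)$ and constants $d,b_{V}>0$ and
$\alpha,\epsilon_{b}\in(0,1)$,
\begin{align}
PV(z) & \leq V(z)-dV(z)^{\alpha}+b_{V}\ind_{C}(z)
 && \text{for all }z\in\mathcal{Z},\label{eq:drift}\\
b_{V} & \leq(1-\epsilon_{b})\,dV(z)^{\alpha}
 && \text{for all }z\notin C.\label{eq:outside}
\end{align}
\end{assumption}

Under these conditions we obtain Theorem~2 of \citet{middleton2020} with
explicit constants. It is proved in Appendix~\ref{app:tails}.

\begin{thm}\label{thm:tails}
Let Assumptions~\ref{ass:meet} and \ref{ass:drift} hold, and set
\[
\kappa:=\frac{1}{1-\alpha},\qquad
A:=\frac{1+b_{V}n_{0}/\epsilon}{\epsilon_{b}d}.
\]
Then, for all $z,\tilde{z}\in\mathcal{Z}$,
\begin{equation}
\E_{(z,\tilde{z})}[\sigma^{\kappa}]
\leq(\kappa A)^{\kappa}\{V(z)+V(\tilde{z})\}.\label{eq:moment}
\end{equation}
If $\pi_{0}(V)<\infty$, and in particular if $\pi_{0}$ is supported on a
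compact set on which $V$ is bounded, then
\begin{equation}
\Prob(\tau\geq n)\leq Kn^{-\kappa}\quad\text{for all }n\geq1,
\qquad
K:=\bigl[1+\kappa A\{2\pi_{0}(V)+b_{V}\}^{1/\kappa}\bigr]^{\kappa}.
\label{eq:tail}
\end{equation}
\end{thm}

For such $\pi_{0}$, Assumption~\ref{ass:tail} therefore holds once
$\alpha>(4+\eta)/(4+2\eta)$. The original versions of
Assumptions~\ref{ass:meet} and \ref{ass:drift} contain further requirements:
that $\bar{P}$ be aperiodic and irreducible with respect to
$\pi(dz)\delta_{z}(d\tilde{z})$, that $P$ satisfy a one-step minorization on
$C$, and that $V$ be bounded on $C$. None of these is needed here.

\begin{remark}\label{rem:initial}
\citet{middleton2020} assume that $\pi_{0}$ has compact support and a density
with respect to $\pi$. Their proof uses this only to assert that
$\pi_{0}(V)<\infty$, and so tacitly takes $V$ to be bounded on the support.
That is true of their pseudo-marginal drift function, which is continuous. For
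a merely measurable $V$, compact support and a density do not suffice for the
tail bound, as Proposition~\ref{prop:example} shows. We have therefore written
out the condition $\pi_{0}(V)<\infty$ on which the original proof rests.
\end{remark}

\section{Moments of the meeting time by comparison\label{sec:method}}

\subsection{Two inequalities\label{subsec:idea}}

For a measurable function $f\geq0$, define
\begin{equation}
Gf(x):=\E_{x}\Biggl[\sum_{n=0}^{\sigma-1}f(\Xi_{n})\Biggr].\label{eq:green}
\end{equation}
The proof applies this operator to the $\alpha$-th powers of two functions: the
joint drift function $W(z,\tilde{z}):=V(z)+V(\tilde{z})$, and the truncated
moment $f(x):=\E_{x}[(\sigma\wedge N)^{\kappa}]$. They satisfy inequalities in
opposite directions,
\begin{equation}
G(W^{\alpha})\leq AW
\qquad\text{and}\qquad
f\leq\kappa\,G(f^{\alpha}).\label{eq:two}
\end{equation}
The first is the drift inequality summed over time. The second holds for any
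hitting time of any Markov chain, because $\kappa-1=\kappa\alpha$. Together
they show that the finite number $M:=\sup f/W$ satisfies
$M\leq\kappa AM^{\alpha}$. Hence $M\leq(\kappa A)^{\kappa}$ whatever the value
of $N$, which gives \eqref{eq:moment}.

\subsection{Comparison with earlier arguments\label{subsec:earlier}}

The proof of \citet{middleton2020} also starts from a drift inequality for the
pair. It then invokes Proposition~2.1 of \citet{douc2004}, which turns that
inequality into an infinite sequence of drift inequalities with a rate $r(n)$.
That proposition requires a family of concave transforms of the drift function,
the log-concavity of $r$, and a comparison between consecutive transforms.
After this change, a visit to $C\times C$ at time $n$ costs a multiple of
$r(n+1)$. The total cost is bounded through a resolvent kernel and then
absorbed using the subgeometric growth of $r$, as in Proposition~2.5 of
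\citet{douc2004}. In our proof the drift function is never transformed and no
rate function is constructed. All visits to $C\times C$ cost the same, so it is
enough that their expected number before meeting is at most $n_{0}/\epsilon$.

The closest work for the first inequality in \eqref{eq:two} is
\citet{andrieufortvihola2015}, who treat general subgeometric rates for a
particular coupling. We derive it as in their Lemmas~11 and 13, counting visits
by the unweighted form of the argument in Proposition~2.5 of \citet{douc2004},
itself adapted from \citet[Theorem~14.2.3]{meyn2009}.
\citet{andrieufortvihola2015} bound the moment of the coupling time by a
separate and longer argument, their Lemmas~12, 14 and 15, which combines the
sequence of drift inequalities with a recursion over successive visits to
$C\times C$. Lemma~\ref{lem:key} below shows that, for polynomial rates, the
easier of their two estimates implies the harder one, up to the constant.

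Other routes to polynomial moments include the drift inequalities for powers of
$V$ in \citet{jarner2002}, and the supermartingale criteria of
\citet{aspandiiarov1996}. Applied to the joint drift function, the latter
control the time to reach $C\times C$, and a further step is needed to reach
the diagonal. The elementary semigroup proofs of \citet{canizo2023} bound
distances between marginal laws, and such bounds do not control the meeting
time of a prescribed coupling.

The ingredients of Lemma~\ref{lem:key} are classical. Writing a moment of order
$\kappa$ in terms of $G$ and the moment of order $\kappa-1$ is Kac's moment
formula; see \citet{fitzsimmons1999}, and \citet[Theorem~4.1]{loukianova2009}
for a version allowing non-integer orders for diffusions. Comparing a
subsolution and a supersolution of a sublinear equation through the supremum of
their ratio is a standard device for concave operators
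\citep{krasnoselskii1964}. What we add is the use of Jensen's inequality to
close Kac's formula into a sublinear inequality, for which a multiple of the
drift function is a supersolution. We are not aware of an earlier proof along
these lines.

\section{Tails of meeting times in a renewal example\label{sec:example}}

A chain that counts down to zero and then jumps to a random height shows the
limits of Theorem~\ref{thm:tails}. The example plays no part in the proof of
that theorem, and is worked out in Appendix~\ref{app:example}.

\begin{prop}\label{prop:example}
Let $\alpha\in(0,1)$, $\kappa=1/(1-\alpha)$ and $s>\kappa-1$. There are kernels
$P$ and $\bar{P}$, with $\mathcal{Z}$ a compact subset of $\mathbb{R}$, that
satisfy Assumptions~\ref{ass:meet} and \ref{ass:drift} and all the further
requirements listed after Theorem~\ref{thm:tails}, and for which the choice
$\pi_{0}=\pi$ gives
\[
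\Prob(\tau\geq n)\geq cn^{-s}\qquad\text{for all }n\geq1,
\]
with $c>0$. Moreover $\pi_{0}(V)<\infty$ if and only if $s>\kappa$.
\end{prop}

Taking $s$ slightly above $\kappa$ shows that the exponent in \eqref{eq:tail}
cannot be increased. Taking $s<\kappa$ shows that the tail bound can fail when
$\pi_{0}(V)=\infty$, even though $\pi_{0}$ has compact support and a bounded
density with respect to $\pi$.

\section{Conclusion}

Polynomial tails for meeting times follow from the summed drift inequality and
a general inequality for hitting times. The argument gives the optimal exponent
and a constant in closed form, so it applies uniformly to any family of coupled
kernels that share the constants in Assumptions~\ref{ass:meet} and
\ref{ass:drift} and a bound on $\pi_{0}(V)$. It does rely on the homogeneity of
$v\mapsto v^{\alpha}$, and we make no claim about the other subgeometric rates
covered by \citet{douc2004}.

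\appendix

\section{Appendix}

Below, $\|\cdot\|_{p}$ is the norm of $L^{p}(\Prob)$, and $\E_{x}[Y;B]$ stands
for $\E_{x}[Y\ind_{B}]$.

\subsection{Proof of Theorem \ref{thm:validity}\label{app:validity}}

By Assumption~\ref{ass:faithful}, the difference
$\Delta_{n}:=h(Z_{n})-h(\tilde{Z}_{n-1})$ vanishes unless $\tau>n$. H\"older's
inequality then gives
\[
\|\Delta_{n}\|_{2}
\leq\|\Delta_{n}\|_{2+\eta}\,\Prob(\tau>n)^{\eta/(4+2\eta)}
\leq2D^{1/(2+\eta)}(Kn^{-\kappa})^{\eta/(4+2\eta)},
\]
which is summable because $\kappa>2+4/\eta$. The series
$H_{l}=h(Z_{l})+\sum_{n>l}\Delta_{n}$ thus converges in $L^{2}$. Since
$\E[\Delta_{n}]=\E[h(Z_{n})]-\E[h(Z_{n-1})]$, its expectation is
$\lim_{n}\E[h(Z_{n})]=\pi(h)$. Square integrability and unbiasedness pass to
the finite average $H_{k:m}$. The expected cost is finite because $\kappa>1$
gives $\E[\tau]<\infty$. \qed

\subsection{Proof of Theorem \ref{thm:tails}\label{app:tails}}

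We begin with the comparison step. It uses nothing about $\sigma$ except that
it is a hitting time of a time-homogeneous Markov chain. The operator $G$ is
defined in \eqref{eq:green}.

\begin{lem}\label{lem:key}
Let $\alpha\in(0,1)$ and $\kappa=1/(1-\alpha)$. If a finite measurable function
$W\geq1$ and a constant $A<\infty$ satisfy $G(W^{\alpha})\leq AW$ everywhere,
then $\E_{x}[\sigma^{\kappa}]\leq(\kappa A)^{\kappa}W(x)$ for all $x$.
\end{lem}

\begin{proof}
Fix an integer $N\geq1$, and put $f(x):=\E_{x}[(\sigma\wedge N)^{\kappa}]$ and
$M:=\sup_{x}f(x)/W(x)\leq N^{\kappa}$. Since $\kappa-1=\kappa\alpha$, every
integer $t\geq0$ satisfies
$t^{\kappa}=\kappa\int_{0}^{t}u^{\kappa\alpha}\,du
\leq\kappa\sum_{n=0}^{t-1}(t-n)^{\kappa\alpha}$.
Taking $t=\sigma\wedge N$ gives, whether or not $\sigma$ is finite,
\begin{equation}
(\sigma\wedge N)^{\kappa}
\leq\kappa\sum_{n=0}^{\sigma-1}\{(\sigma-n)\wedge N\}^{\kappa\alpha}.
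\label{eq:pathwise}
\end{equation}
On the event $\{\sigma>n\}$, the Markov property and Jensen's inequality give
\[
\E_{x}\bigl[\{(\sigma-n)\wedge N\}^{\kappa\alpha}\mid\Xi_{0},\ldots,\Xi_{n}\bigr]
=\E_{\Xi_{n}}\bigl[(\sigma\wedge N)^{\kappa\alpha}\bigr]
\leq f(\Xi_{n})^{\alpha}.
\]
Taking expectations in \eqref{eq:pathwise} and using $f\leq MW$, we get
\[
f\leq\kappa\,G(f^{\alpha})\leq\kappa M^{\alpha}G(W^{\alpha})
\leq\kappa AM^{\alpha}W.
\]
Hence $M\leq\kappa AM^{\alpha}$. As $M$ is finite, $M\leq(\kappa A)^{\kappa}$.
Monotone convergence as $N\to\infty$ finishes the proof.
\end{proof}

We now check the hypothesis of the lemma for $W(x):=V(z)+V(\tilde{z})$, where
$x=(z,\tilde{z})$. Adding \eqref{eq:drift} at $z$ and at $\tilde{z}$ gives
\[
\bar{P}W(x)\leq W(x)-d\{V(z)^{\alpha}+V(\tilde{z})^{\alpha}\}
+b_{V}\{\ind_{C}(z)+\ind_{C}(\tilde{z})\}.
\]
If $x\notin C\times C$, the last term is at most $b_{V}$, which by
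\eqref{eq:outside} is at most
$(1-\epsilon_{b})d\{V(z)^{\alpha}+V(\tilde{z})^{\alpha}\}$. Since
$V(z)^{\alpha}+V(\tilde{z})^{\alpha}\geq W(x)^{\alpha}$, we have everywhere
\begin{equation}
\bar{P}W+\epsilon_{b}d\,W^{\alpha}\leq W+2b_{V}\ind_{C\times C}.
\label{eq:joint}
\end{equation}

Fix $x$ and let $w_{n}:=\E_{x}[W(\Xi_{n});\sigma>n]$. By the Markov property,
$w_{n+1}\leq\E_{x}[\bar{P}W(\Xi_{n});\sigma>n]$ and, using \eqref{eq:meet},
\[
\epsilon\,\Prob_{x}(\Xi_{n}\in C\times C,\ \sigma>n)
\leq\Prob_{x}(n<\sigma\leq n+n_{0}).
\]
Evaluating \eqref{eq:joint} at $\Xi_{n}$ and integrating over $\{\sigma>n\}$
therefore yields
\[
w_{n+1}+\epsilon_{b}d\,\E_{x}[W(\Xi_{n})^{\alpha};\sigma>n]
\leq w_{n}+\frac{2b_{V}}{\epsilon}\,\Prob_{x}(n<\sigma\leq n+n_{0}).
\]
As $w_{0}\leq W(x)$, every $w_{n}$ is finite, and these inequalities telescope.
At most $n_{0}$ of the events $\{n<\sigma\leq n+n_{0}\}$ can occur together, so
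summing over $n$ and using $W\geq2$ gives
\[
\epsilon_{b}d\,G(W^{\alpha})(x)\leq W(x)+\frac{2b_{V}n_{0}}{\epsilon}
\leq\Bigl(1+\frac{b_{V}n_{0}}{\epsilon}\Bigr)W(x).
\]
This says that $G(W^{\alpha})\leq AW$, and Lemma~\ref{lem:key} gives
\eqref{eq:moment}.

Finally, \eqref{eq:drift} gives
$\E[W(\Xi_{0})]=\pi_{0}(PV)+\pi_{0}(V)\leq2\pi_{0}(V)+b_{V}$. Integrating
\eqref{eq:moment} against the law of $\Xi_{0}$, we obtain
$\|\tau\|_{\kappa}\leq1+\|\sigma\|_{\kappa}\leq K^{1/\kappa}$, and
\eqref{eq:tail} follows from Markov's inequality. \qed

\subsection{Proof of Proposition \ref{prop:example}\label{app:example}}

Take $\mathcal{Z}=\{0,1,2,\ldots\}$, viewed as a compact subset of $\mathbb{R}$
by placing the state $0$ at $0$ and each state $j\geq1$ at $1/j$. For a small
$\delta>0$, let $p_{j}:=\delta j^{-s-2}$ for $j\geq1$ and
$p_{0}:=1-\sum_{j\geq1}p_{j}$. Define
\[
P(0,j)=p_{j}\quad(j\geq0),\qquad P(j,j-1)=1\quad(j\geq1).
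\]
Under $\bar{P}$, the coordinates move together on $\mathcal{D}$ and
independently elsewhere. The invariance equations
$\pi(j)=\pi(j+1)+\pi(0)p_{j}$ are solved by $\pi(j)=\pi(0)\sum_{l\geq j}p_{l}$,
which is of exact order $j^{-s-1}$ and so can be normalized.

Put $C=\{0\}$, $V(j)=(j+1)^{\kappa}$, $d=1$ and $b_{V}=\sum_{j\geq0}p_{j}V(j)$.
Then $\pi(V)<\infty$ if and only if $s>\kappa$. Because $s>\kappa-1$, the
constant $b_{V}$ is finite and tends to $1$ as $\delta\to0$. Fix $\delta$ such
that $p_{0}>0$ and $b_{V}<2^{\kappa-1}$. Condition \eqref{eq:drift} holds with
equality at $0$, and for $j\geq1$,
\[
PV(j)=j^{\kappa}\leq j(j+1)^{\kappa-1}=V(j)-V(j)^{\alpha}.
\]
Condition \eqref{eq:outside} holds with $\epsilon_{b}=1-2^{1-\kappa}b_{V}$.
Condition \eqref{eq:meet} holds with $n_{0}=1$, since
$C\times C\subset\mathcal{D}$ and $\mathcal{D}$ is absorbing. On the singleton
$C$, the minorization of $P$ and the boundedness of $V$ are immediate. As
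$p_{0}>0$, the pair can reach $(0,0)$ from any state, and from there it can
move to any $(j,j)$, including $(0,0)$. This gives the required irreducibility
and aperiodicity.

Now start the pair at $(j,0)$ with $j\geq1$. At each time $n\leq j$, the first
coordinate is at $j-n$. A first meeting at a time $n$ with $1\leq n<j$ requires
the second coordinate to jump from $0$ to $j-n$ at that step, which has
probability at most $p_{j-n}$. Hence
$\Prob_{(j,0)}(\sigma\geq j)\geq1-\sum_{l\geq1}p_{l}=p_{0}$. When
$\pi_{0}=\pi$, the law of $\Xi_{0}$ is $\pi\otimes\pi$, and so
\[
\Prob(\tau\geq n)\geq p_{0}\,\pi(0)\sum_{j\geq n}\pi(j)\geq cn^{-s}
\]
for some $c>0$ and all $n\geq1$. \qed

\end{document}
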